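# The Exact Dimension of the Faces Needed for Dual Attainment in Vectorial Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heyde, Löhne and Tammer proved for one of three standard forms of a vectorial linear program that the extreme points of the dual feasible set generate the supremum of the set-valued dual, provided the objective matrix has full row rank. We treat all three forms, every objective matrix and every proper closed convex ordering cone with nonempty interior. We give a formula for the least $\delta$ such that the faces of dimension at most $\delta$ generate the supremum for all constraints for which both programs are feasible (equality constraints being linearly independent). This yields necessary and sufficient conditions for $\delta=0$. We also determine, for the componentwise ordering and each number of objectives, the complexity of deciding attainment in vertices for a single rational program. This problem is $\Pi_2^p$-complete from four objectives on for the first form, and from two objectives on for the other two.

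## 1 Introduction

A simplex method relies on the fact that it suffices to inspect vertices. For the set-valued dual programs of Löhne and Tammer [13], this property was studied by Heyde, Löhne and Tammer [8]. They considered a matrix $M\in\mathbb R^{q\times n}$ of objectives and three types of constraints. Their main result [8, Theorem 3.4 (v), Corollary 3.5] concerns the first type, $Ax\ge b$: if $\operatorname{rank}M=q$, then a finite dual supremum is generated by the extreme points of the dual feasible set, and it is a maximum if the ordering cone is polyhedral. For the second type they gave a counterexample.

Later work obtained attainment in vertices by changing the dual program. A weight vector is added to the dual variables, see Heyde, Löhne, Tammer [9], Heyde, Löhne [7], Luc [14] and Hamel, Löhne, Rudloff [6]. The original dual feasible set is a projection of this larger set. Since projections do not preserve vertices, these results do not say when the original dual is attained in vertices, or which faces are needed otherwise. To our knowledge, both questions have remained open.

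After recalling the notation, we compute in Section 3 the least dimension of faces that suffices for all feasible constraints (with independent equations in the third type). No assumption on the rank of $M$ or on polyhedrality is made, and the supremum over these faces is always a maximum. In Section 4 we characterize when this dimension is zero. For the first type, the rank condition of [8] turns out to be one case among several, and for the componentwise ordering we list all of them. For the second type, attainment holds for a special class of objectives, which explains the two contrasting examples in [8]. For the third type it holds only for essentially scalar problems.

These conditions involve only the objectives and the ordering. In Section 5 we show that no efficiently checkable criterion exists for a single program, unless $\mathrm P=\mathrm{NP}$. For the first type this is already so if $q\ge3$ and $\operatorname{rank}M=q-1$. Section 6 relates our results to the dual programs with weight variables.

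## 2 Preliminaries

Throughout, $C\subsetneq\mathbb R^q$ is a closed convex cone and $c\in\operatorname{int}C$. We write $K^+$ for the positive dual of a cone $K$. The set
$$B:=\{w\in C^+\mid\langle c,w\rangle=1\}$$
is nonempty, convex and compact. For $X\subseteq\mathbb R^q$ let
$$\operatorname{Min}X:=\{y\in X\mid(y-\operatorname{int}C)\cap X=\emptyset\},\qquad \operatorname{Max}X:=-\operatorname{Min}(-X).$$
The upper closure of $X$ is $\operatorname{Cl}_+X=\operatorname{cl}(X+C)$. The infimal set is $\operatorname{Inf}X:=\operatorname{Min}\operatorname{Cl}_+X$ if $\emptyset\ne\operatorname{Cl}_+X\ne\mathbb R^q$. It is $\{+\infty\}$ or $\{-\infty\}$ if $\operatorname{Cl}_+X$ is $\emptyset$ or $\mathbb R^q$, respectively. Moreover, $\operatorname{Sup}X:=-\operatorname{Inf}(-X)$.

By [13] (see [8, Section 2]), $\operatorname{Cl}_+$ is an order isomorphism, with inverse $\operatorname{Inf}$, from the lattice of sets $X=\operatorname{Inf}X$ onto the upper closed sets ordered by $\supseteq$. The supremum in the former lattice is the supremal set of the union. Thus, for a nonempty family of self-infimal sets,
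$$\operatorname{Sup}\bigcup_\nu X_\nu=\operatorname{Inf}\bigcap_\nu\operatorname{Cl}_+X_\nu.\tag{1}$$

Let $M\in\mathbb R^{q\times n}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The primal problem $(\mathrm{LP}^i)$ is to find $\operatorname{Inf}M[S]$, where $S$ and two associated cones $K$, $U$ are given as follows.

| $i$ | $S$ | $K$ | $U$ |
|---|---|---|---|
| 1 | $\{x\mid Ax\ge b\}$ | $\mathbb R^n$ | $\mathbb R^m_+$ |
| 2 | $\{x\ge0\mid Ax\ge b\}$ | $\mathbb R^n_+$ | $\mathbb R^m_+$ |
| 3 | $\{x\ge0\mid Ax=b\}$ | $\mathbb R^n_+$ | $\mathbb R^m$ |

We set
$$Z:=\{(u,w)\in U\times B\mid M^Tw-A^Tu\in K^+\},\qquad T:=\{u\mid\exists w:(u,w)\in Z\}.$$
The dual problem of [8, 13] is
$$(\mathrm{LD}^i_c)\qquad \bar D=\operatorname{Sup}\bigcup_{u\in T}D(u),\qquad D(u):=c\,u^Tb+\operatorname{Inf}(M-c\,u^TA)[K].$$

We call $(A,b)$ *admissible* if $S\ne\emptyset$, $T\neq\emptyset$ and, in case $i=3$, $\operatorname{rank}A=m$. The first two conditions mean that $\bar D\subseteq\mathbb R^q$ [8, Theorem 2.1]. Without the third, $T$ contains a line and has no extreme point. For admissible data, $Z$ and $T$ are closed convex sets without lines, because $B$ is compact and $K^+$ is pointed. A nonempty set $T'\subseteq T$ *generates the supremum* if $\operatorname{Sup}\bigcup_{u\in T'}D(u)=\bar D$.

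For a convex set $X$ and $x\in X$ let
$$E_X(x):=\{v\mid x\pm\varepsilon v\in X\text{ for some }\varepsilon>0\}.$$
This is the subspace parallel to the face of $X$ that has $x$ in its relative interior. Its formation commutes with finite intersections, products and linear preimages, and $\pi E_X(x)\subseteq E_{\pi X}(\pi x)$ for linear $\pi$. The union of the faces of dimension at most $k$ is
$$X^{(k)}:=\{x\in X\mid\dim E_X(x)\le k\}.$$
In particular, $X^{(0)}=\operatorname{ext}X$.

We use three facts from [16, Section 18]. A nonempty closed convex set without lines has an extreme point. A compact convex set is the convex hull of its extreme points. Every extreme point of a closed convex set is a limit of exposed points, that is, of unique maximizers of linear functions (Straszewicz's theorem).

For nonempty $T'\subseteq T$ and $y\in\mathbb R^q$ we define
$$\tau_{T'}(y):=\sup\{\langle b,u\rangle-\langle w,y\rangle\mid(u,w)\in Z,\ u\in T'\},$$
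and we write $\tau:=\tau_T$ and $\tau_u:=\tau_{\{u\}}$. For $i=1$ and polyhedral $C$, $\tau(y)$ is the value of the scalar program $(\mathrm D_2(y))$ in [6].

**Proposition 2.1** *Let $(A,b)$ be admissible and $\emptyset\ne T'\subseteq T$. Then:*

(i) *For every $y$, the supremum defining $\tau(y)$ is attained at an extreme point of $Z$.*

(ii) *$D(u)=\{y\mid\tau_u(y)=0\}$ for $u\in T$, and $\operatorname{Sup}\bigcup_{u\in T'}D(u)=\{y\mid\tau_{T'}(y)=0\}$.*

(iii) *$T'$ generates the supremum if and only if $\tau_{T'}=\tau$.*

**Proof.** (i) Since $S\neq\emptyset$, scalar duality gives
$$\sigma(w):=\sup\{\langle b,u\rangle\mid(u,w)\in Z\}=\inf_{x\in S}\langle w,Mx\rangle<+\infty\qquad(w\in B),$$
and the supremum is attained if it is finite. The function $\sigma$ is upper semicontinuous and not identically $-\infty$. Hence $\sigma(w)-\langle w,y\rangle$ attains a finite maximum on $B$. The corresponding maximizers in $Z$ form a nonempty closed face, which contains an extreme point.

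(ii) By (i), $\tau_{T'}$ is finite. The definition of $B$ yields
$$\tau_{T'}(y+tc)=\tau_{T'}(y)-t\quad(t\in\mathbb R),\qquad\tau_{T'}(y+e)<\tau_{T'}(y)\quad(e\in\operatorname{int}C).\tag{2}$$
Hence the upper closed set $\{\tau_{T'}\le0\}$ has the infimal set $\{\tau_{T'}=0\}$.

For $u\in T$, the dual cone of $(M-c\,u^TA)[K]+C$ is generated by those $w\in B$ with $(u,w)\in Z$. By the bipolar theorem,
$$c\,u^Tb+\operatorname{Cl}_+(M-c\,u^TA)[K]=\{\tau_u\le0\}.$$
Thus $D(u)=\{\tau_u=0\}$ and $\operatorname{Cl}_+D(u)=\{\tau_u\le0\}$. The second formula follows from (1).

(iii) By (2), the function $\tau_{T'}$ is determined by its zero set. □

## 3 Dual Attainment in Faces

The following example shows that attainment in vertices can fail for $(\mathrm{LD}^1_c)$ and that it is not a matter of rank alone.

**Example 3.1** Let $q=3$, $m=n=1$, $C=\mathbb R^3_+$, $c=(1,1,1)^T$, $M=(1,2,3)^T$, $A=1$ and $b=0$. Then $T=[1,3]$ and $\bar D=\operatorname{bd}\mathbb R^3_+$. The vertices give $D(1)=\{y\mid y_1=0\}$ and $D(3)=\{y\mid y_3=0\}$. Their supremum contains $(0,-1,0)^T\notin\bar D$.

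The matrix $M=(1,0,-1)^T$ has the same rank, and it spans the same plane together with $c$. By Theorem 4.3 below, the vertices generate the supremum for this matrix and all admissible $(A,b)$.

We introduce objects that do not depend on $A$ and $b$:
$$G:=B\times K^+,\qquad\pi(w,s):=M^Tw-s,\qquad Q_i:=\pi[G].$$
Thus $Q_1=M^T[B]$ and $Q_2=Q_3=Q_1-\mathbb R^n_+$. Since $T=\{u\in U\mid A^Tu\in Q_i\}$, we have
$$E_T(u)=\{v\in E_U(u)\mid A^Tv\in E_{Q_i}(A^Tu)\}.\tag{3}$$

A point $p\in G$ is called *regular* if $\pi$ is injective on $E_G(p)$ and

- $\pi p\notin\pi E_G(p)$, in case $i\in\{1,2\}$;
- $\pi p\notin\pi E_G(p)\setminus\{0\}$, in case $i=3$.

We define
$$\delta(p):=\dim E_{Q_i}(\pi p)-\dim E_G(p),\qquad\delta_i=\delta_i(M,C,c):=\max\{\delta(p)\mid p\in G\text{ regular}\},$$
with $\delta_i:=0$ if there is no regular point. For regular $p$ it holds $\delta(p)\ge0$, with equality if and only if $E_{Q_i}(\pi p)=\pi E_G(p)$.

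To $(u,w)\in Z$ we assign the point $p=(w,M^Tw-A^Tu)\in G$, which satisfies $\pi p=A^Tu$. This identifies $Z$ affinely with $\{(u,p)\in U\times G\mid A^Tu=\pi p\}$. Hence $(u,w)$ is an extreme point of $Z$ if and only if
$$v\in E_U(u),\quad e\in E_G(p),\quad A^Tv=\pi e\quad\Longrightarrow\quad v=0,\ e=0.\tag{4}$$
The next statement is a dimension count of the kind used by Dubins [4].

**Proposition 3.2** *Let $(u,w)\in\operatorname{ext}Z$ and let $p$ be the assigned point. Then $\dim E_T(u)\le\delta(p)$. Moreover, $u\in T^{(\delta_i)}$.*

**Proof.** Put $z:=A^Tu=\pi p$ and $L:=A^TE_U(u)$. By (4), $A^T$ is injective on $E_U(u)$, $\pi$ is injective on $E_G(p)$, and $L\cap\pi E_G(p)=\{0\}$. Using (3) and $\pi E_G(p)\subseteq E_{Q_i}(z)$, we obtain
$$\dim E_T(u)=\dim\big(L\cap E_{Q_i}(z)\big)\le\dim E_{Q_i}(z)-\dim\pi E_G(p)=\delta(p).$$

Since $U$ is a cone, we have $u\in E_U(u)$ and so $z\in L$. Therefore $p$ is regular if $z\ne0$ or $i=3$, and then $\delta(p)\le\delta_i$. In the remaining case, $z=0$ and $i\le2$, injectivity gives $u=0$. This is an extreme point of $U=\mathbb R^m_+$, hence of $T$. □

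**Theorem 3.3** *Let $i\in\{1,2,3\}$, let $M\in\mathbb R^{q\times n}$ be arbitrary, and put $k:=\delta_i(M,C,c)$.*

(i) *For all admissible $(A,b)$ it holds*
$$\bar D=\operatorname{Sup}\bigcup_{u\in T^{(k)}}D(u)=\operatorname{Max}\bigcup_{u\in T^{(k)}}D(u).$$

(ii) *If $k\ge1$, there are admissible data $(A,b)$ with $\operatorname{rank}A=m\le k+1$ such that $T^{(k-1)}$ does not generate the supremum.*

*In particular, $\operatorname{ext}T$ generates the supremum of $(\mathrm{LD}^i_c)$ for all admissible $(A,b)$ if and only if $\delta_i=0$.*

**Proof.** (i) By Propositions 2.1 (i) and 3.2, for every $y$ there is some $u\in T^{(k)}$ with $\tau_u(y)=\tau(y)$. The first equality follows from Proposition 2.1 (iii).

We also see that $\bar D=\{\tau=0\}$ is contained in $W:=\bigcup_{u\in T^{(k)}}D(u)$, while $\tau\ge0$ on $W$. By (2), every point of $\bar D$ is maximal in $W$. If $y\in W\setminus\bar D$, then $\tau(y)>0$ and $y+\tau(y)c\in\bar D\subseteq W$, so $y$ is not maximal.

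(ii) a) *Choice of $A$.* Let $p=(w,s)$ be regular with $\delta(p)=k$. Put $z:=\pi p$, $V:=E_{Q_i}(z)$ and $V_0:=\pi E_G(p)$. By regularity, $V_0$ has a $k$-dimensional complement $N$ in $V$ which contains $z$ whenever $z\in V$. The space $L:=N+\mathbb Rz$ has dimension $m\in\{k,k+1\}$ and satisfies
$$L\cap V=N,\qquad L\cap V_0=\{0\}.$$
Let the rows of $A$ form a basis of $L$. If $z\ne0$, we choose a basis with sum $z$ and put $u:=(1,\dots,1)^T$. If $z=0$, then $i=3$, and we put $u:=0$. In both cases $u\in\operatorname{int}U$ and $A^Tu=z$. By (4), $(u,w)$ is an extreme point of $Z$. By (3), $\dim E_T(u)=k$.

b) *The point $u$ has an open neighborhood $\mathcal N$ that misses $T^{(k-1)}$.* If $\dim T=k$, then $u$ is a relative interior point of $T$ and the assertion is clear.

Otherwise $\dim T=m=k+1$ and $u\in\operatorname{bd}T$. A supporting hyperplane at $u$ contains $u+E_T(u)$ and hence coincides with it. The set $T$ contains a $k$-dimensional ball in this hyperplane centered at $u$, as well as a point outside the hyperplane. By convexity, $T$ agrees near $u$ with a closed halfspace. Thus $\dim E_T(u')\ge k$ for all $u'\in T$ near $u$.

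c) *Choice of $b$.* The set $Z$ does not depend on $b$. By Straszewicz's theorem it has an exposed point $(\bar u,\bar w)$ with $\bar u\in\mathcal N$. Choose $b$ and $y$ such that this point is the unique maximizer on $Z$ of
$$\varphi(u',w'):=\langle b,u'\rangle-\langle w',y\rangle.$$
The linear program $\max\{\langle b,u'\rangle\mid(u',\bar w)\in Z\}$ has the solution $\bar u$. Hence its dual is feasible, which means $S\neq\emptyset$. So $(A,b)$ is admissible.

Take a closed ball around $(\bar u,\bar w)$ that lies in $\mathcal N\times\mathbb R^q$. By compactness there is some $\eta>0$ with $\varphi\le\tau(y)-\eta$ at all points of $Z$ on the boundary of the ball. By convexity, the same bound holds at all points of $Z$ outside the ball. Now b) yields $\tau_{T^{(k-1)}}(y)\le\tau(y)-\eta$, and Proposition 2.1 (iii) completes the proof. □

## 4 Dual Attainment in Vertices

We now evaluate the condition $\delta_i=0$. Let $\rho$ be the rank of the $q\times(n+1)$ matrix $(M,c)$, and put
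$$X:=M^T[\operatorname{ext}B],\qquad\text{so that}\qquad Q_1=\operatorname{conv}X.$$
For $C=\mathbb R^q_+$, the set $X$ consists of the distinct vectors among $M_j^T/c_j$, where $M_j$ is the $j$-th row of $M$.

For $i=1$ we identify $G$ with $B$ and $\pi$ with $M^T$. Let $w$ lie in the relative interior of a face $F$ of $B$. The linear hull of $F$ is $\operatorname{lin}F=E_B(w)\oplus\mathbb Rw$. Hence $w$ is regular if and only if $M^T$ is injective on $\operatorname{lin}F$.

**Corollary 4.1** (i) *If $\rho=q$, then $\delta_1=0$. In general, $\delta_1\le\rho-1$.*

(ii) *Let $\rho<q$. The equality $\delta_1=\rho-1$ holds for a suitable $M$ if $C=\mathbb R^q_+$ and $c=(1,\dots,1)^T$. It holds for every $M$ if $B$ has dimension $q-1$ and all its relative boundary points are extreme, as for the Lorentz cone.*

**Proof.** (i) The space $M^T[c^\perp]$ has dimension $\rho-1$, whence $\delta_1\le\dim Q_1\le\rho-1$. If $\rho=q$, then $M^T$ is injective on $c^\perp$. It therefore maps $B$ isomorphically onto $Q_1$, and $\delta(w)=0$ for all $w$.

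(ii) We may assume $\rho\ge2$. It suffices to have $\dim Q_1=\rho-1$ and some $w\in\operatorname{ext}B$ with $0\ne M^Tw\in\operatorname{ri}Q_1$. In the first case, take as rows of $M$ the unit vectors of $\mathbb R^\rho$ and $q-\rho$ copies of their barycenter. In the second case, choose any nonzero $z\in\operatorname{ri}Q_1$. Its preimage in $\operatorname{aff}B$ is an affine space of dimension $q-\rho\ge1$ that meets $B$, so it meets the relative boundary of $B$. □

Part (i) and Theorem 3.3 (i) contain [8, Theorem 3.4 (v), Corollary 3.5]. They also give attainment in extreme points for $(\mathrm{LD}^1_c)$ whenever $q\le2$, and whenever $\operatorname{rank}M=q-1$ and $c\notin M[\mathbb R^n]$. The exact condition is the following.

**Theorem 4.2** *It holds $\delta_1=0$ if and only if $M^T[F]$ is a face of $Q_1$ for every face $F$ of $B$ such that $M^T$ is injective on $\operatorname{lin}F$.*

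**Proof.** Let $F\ne\emptyset$ be such a face and $w\in\operatorname{ri}F$. Let $F'$ be the face of $Q_1$ with $M^Tw\in\operatorname{ri}F'$. Then $M^T[F]\subseteq F'$ and $\delta(w)=\dim F'-\dim F$. If $M^T[F]$ is a face, it equals $F'$, and $\delta(w)=0$. This proves sufficiency.

Conversely, let $\delta_1=0$. Then $M^T[F]$ and $F'$ have the same affine hull. Every relative boundary point $w'$ of $F$ is regular, so
$$\dim E_{Q_1}(M^Tw')=\dim E_B(w')<\dim F'.$$
Thus the connected set $\operatorname{ri}F'$ meets the compact set $M^T[F]$ but not its relative boundary. It follows that $\operatorname{ri}F'\subseteq M^T[F]$, and so $M^T[F]=F'$. □

For polytopes, the requirement that all faces be mapped onto faces is the projected faces property of Margot [15], see Conforti, Pashkovich [3]. The condition in Theorem 4.2 is weaker, as the second matrix of Example 3.1 shows. For the componentwise ordering it can be made explicit.

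**Theorem 4.3** *Let $C=\mathbb R^q_+$ and $\Lambda:=\{\lambda\in\mathbb R^X\mid\sum_{z\in X}\lambda_zz=0\}$. Then $\delta_1=0$ if and only if one of the following holds:*

(a) *$X$ is affinely independent;*

(b) *$\Lambda$ has a basis of nonnegative vectors with pairwise disjoint supports.*

**Proof.** Here $B$ is a simplex. By Theorem 4.2, $\delta_1=0$ is equivalent to the condition
$$\operatorname{conv}I\text{ is a face of }Q_1\text{ for every linearly independent }I\subseteq X.\tag{5}$$

a) *Sufficiency.* Clearly (a) implies (5). Assume (b) and let $I\neq\emptyset$ be linearly independent. The support of each basis vector $\lambda$ contains a point $z(\lambda)\notin I$. Define $\eta\in\mathbb R^X$ to be $1$ on $I$ and $0$ at all other points except the $z(\lambda)$. Choose $\eta_{z(\lambda)}\le0$ such that $\langle\lambda,\eta\rangle=0$. Then $\eta\in\Lambda^\perp$, so there is some $x$ with $\eta_z=\langle x,z\rangle$ for all $z\in X$. The maximizers of $\langle x,\cdot\rangle$ on $Q_1$ form the set $\operatorname{conv}I$.

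b) *Necessity.* Assume (5) and let $\Lambda_0:=\{\lambda\in\Lambda\mid\sum_z\lambda_z=0\}$. We claim that
$$\{z\mid\lambda_z>0\}\text{ is linearly dependent for every }\lambda\in\Lambda_0\setminus\{0\}.\tag{6}$$
Let $I$ and $J$ be the nonempty sets on which $\lambda$ is positive and negative, respectively. Suppose that $I$ is linearly independent. A convex combination of $J$ with positive weights lies in the face $\operatorname{conv}I$, whence $J\subseteq\operatorname{conv}I$. Any $z\in J$ is therefore nonzero, and so it is a vertex of $Q_1$ by (5). This forces $z\in I$, a contradiction.

If $\Lambda_0=\{0\}$, then (a) holds. Otherwise, let $\mathcal P$ be the set of nonnegative vectors with coordinate sum $1$ that have minimal support in $\Lambda\setminus\{0\}$. Consider some $\lambda$ of minimal support in $\Lambda_0\setminus\{0\}$, with $I$ and $J$ as above. Both sets are affinely independent by minimality, and linearly dependent by (6). Hence the vectors of $\Lambda$ supported in $I$ are the multiples of one vector $\alpha$ with coordinate sum $1$. Likewise $J$ yields a vector $\alpha'$.

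The difference $\alpha-\alpha'\in\Lambda_0$ is supported in $I\cup J$, so it is a multiple of $\lambda$. The factor is positive because $\alpha$ has coordinate sum $1$. Thus $\alpha,\alpha'\in\mathcal P$. A subspace is spanned by its nonzero vectors of minimal support [16, Section 22], and $\Lambda=\Lambda_0+\mathbb R\alpha$. Consequently, $\mathcal P$ spans $\Lambda$.

Finally, suppose that the supports of distinct $\alpha,\alpha'\in\mathcal P$ share a point $z$, say with $\alpha_z\le\alpha'_z$. Then the set where $\alpha-\alpha'$ is positive is a proper subset of the support of $\alpha$. It is therefore linearly independent, contrary to (6). Hence $\mathcal P$ is a basis as in (b). □

Both conditions can be tested by Gaussian elimination. For (b), one inspects the basis of $\Lambda$ in reduced row echelon form. We turn to the other two types of problems, again for an arbitrary cone $C$.

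**Theorem 4.4** (i) *It holds $\delta_2=0$ if and only if $X$ is a singleton or $X$ consists of nonnegative vectors with pairwise disjoint supports.*

(ii) *It holds $\delta_3=0$ if and only if $X$ is a singleton.*

**Proof.** For $p=(w,s)\in G$ let $J$ be the support of $s$ and $\mathbb R^J\subseteq\mathbb R^n$ the corresponding coordinate subspace. Then $E_G(p)=E_B(w)\times\mathbb R^J$. If $X=\{z\}$, then $Q_2=z-\mathbb R^n_+$ and $E_{Q_2}(\pi p)=\mathbb R^J=\pi E_G(p)$ for all $p$. Hence $\delta_2=\delta_3=0$ in this case.

(i) a) *Sufficiency.* Let the elements of $X$ be nonnegative with disjoint supports, and let $p$ be regular. Let $F$ be the face of $B$ with $w\in\operatorname{ri}F$ and put $X_F:=M^T[\operatorname{ext}F]\subseteq X$. By regularity, the set
$$\pi p+\pi E_G(p)=\operatorname{aff}X_F+\mathbb R^J$$
does not contain $0$. So no element of $X_F$ is supported in $J$.

Since the supports are disjoint, there is some $x\ge0$, vanishing exactly on $J$, with $\langle x,z\rangle=1$ on $X_F$ and $\langle x,z\rangle<1$ on $X\setminus X_F$. The maximizers of $\langle x,\cdot\rangle$ on $Q_2$ form the face $\operatorname{conv}X_F-\mathbb R^J_+$, which contains $\pi p$. Thus $E_{Q_2}(\pi p)\subseteq\pi E_G(p)$, that is, $\delta(p)=0$.

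b) *Necessity.* Let $\delta_2=0$. We claim that for $z\in X$, $z'\in Q_1$ and $I\subseteq\{1,\dots,n\}$,
$$z_I\ne0,\quad z'_I\ge z_I\quad\Longrightarrow\quad z'_I=z_I.\tag{7}$$
Take $w\in\operatorname{ext}B$ with $M^Tw=z$, and take $s\ge0$ whose support $J$ is the complement of $I$. Then $(w,s)$ is regular, and so $E_{Q_2}(z-s)=\mathbb R^J$. Put $v:=z'-z$. For small $\varepsilon>0$ we have $z+\varepsilon v\in Q_1$ and $s+\varepsilon v\ge0$. Hence $z-s\pm\varepsilon v\in Q_2$. It follows that $v\in\mathbb R^J$, which proves (7).

Applying (7) with $I=\{j\}$, we see that every nonzero coordinate $z_j$ of a point of $X$ equals $\mu_j:=\max_{z'\in Q_1}z'_j$. Suppose that distinct $z,z'\in X$ both have a nonzero $j$-th coordinate. Then $z_j=z'_j$ and, say, $z_l<z'_l$ for some $l$. This contradicts (7) with $I=\{j,l\}$, so the supports are disjoint. If some $z_j$ is negative, then $\mu_j<0$. All elements of $X$ then have $j$ in their support, and $X$ is a singleton.

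(ii) By definition, $\delta_3\ge\delta_2$. Suppose that $\delta_3=0$ and that $X$ is not a singleton. By (i) there are nonnegative $z,z'\in X$ with disjoint supports and $z'\neq0$. Take $w\in\operatorname{ext}B$ with $M^Tw=z$ and put $p:=(w,z)\in G$. Then $\pi p=0$, and $p$ is regular for $i=3$. Since $\pm z'\in Q_3$, we have $z'\in E_{Q_3}(0)$. But $z'\notin\mathbb R^J=\pi E_G(p)$, so $\delta(p)\ge1$, a contradiction. □

**Remark 4.5** For pointed $C$, the set $X$ is a singleton $\{z\}$ exactly if $M=cz^T$, that is, if the problem is essentially scalar. The identity matrix with $C=\mathbb R^q_+$ satisfies the condition in Theorem 4.4 (i). The attainment observed in [8, Example 2.2] therefore holds for all admissible constraints. The matrix of [8, Example 3.1] violates the condition.

## 5 The Complexity of Dual Attainment

If $\delta_i>0$, the vertices may still suffice for a particular program. In this section let $C=\mathbb R^q_+$ and $c=(1,\dots,1)^T$. For fixed $q$ we consider the decision problem

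$\mathrm{VA}_i(q)$: Given rational $M$, $A$, $b$, is $(A,b)$ admissible, and do the vertices of $T$ generate the supremum of $(\mathrm{LD}^i_c)$?

We use the polyhedron
$$Y:=\{(w,\beta)\mid\exists u:\ (u,w)\in Z,\ \beta\le\langle b,u\rangle\}.$$
For $i=1$ this is, up to a change of coordinates, the lower image of geometric duality [7]. A vertex $(w,\beta)$ of $Y$ is called *covered* if there is a vertex $u$ of $T$ with $(u,w)\in Z$ and $\langle b,u\rangle=\beta$.

**Proposition 5.1** *Let $(A,b)$ be admissible. Every vertex of $Y$ has the form $(w,\langle b,u\rangle)$ with a vertex $(u,w)$ of $Z$. The vertices of $T$ generate the supremum if and only if all vertices of $Y$ are covered.*

**Proof.** The recession cone of $Y$ is $\{0\}\times\mathbb R_-$. Hence $\tau(y)$ is the maximum of $\beta-\langle w,y\rangle$ over the vertices of $Y$, and each vertex is the unique maximizer on $Y$ for a suitable $y$. The first assertion now follows from Proposition 2.1 (i). The second follows from Proposition 2.1 (iii), because the supremum defining $\tau_{\operatorname{ext}T}(y)$ is taken over a compact set and so is attained. □

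**Theorem 5.2** *Under polynomial many-one reductions, the following holds.*

(i) *$\mathrm{VA}_1(3)$ is NP-complete.*

(ii) *$\mathrm{VA}_1(q)$ is $\Pi_2^p$-complete for every $q\ge4$.*

(iii) *$\mathrm{VA}_2(q)$ and $\mathrm{VA}_3(q)$ are $\Pi_2^p$-complete for every $q\ge2$.*

*In (i) and (ii), hardness holds already for $\operatorname{rank}M=q-1$. In all remaining cases $\delta_i=0$, and the problem is solvable in polynomial time.*

The reduction combines two known devices. One is the encoding of clauses by subset sums due to Karp [11], in an interval form as in Eggermont, Woeginger [5]. The other is the repeated folding of Ben-Tal, Nemirovski [1], applied to the parabola as in Yarotsky [20]. That it is NP-hard to find a vertex with a prescribed objective value goes back to [2], see also [10].

**Proof.** The last assertion follows from Corollary 4.1 and Theorem 4.4, since admissibility can be checked by linear programming.

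a) *Membership.* Vertices of $Z$ have polynomial encoding length [17, Chapter 10]. The same is true for the vertices of $Y$ and $T$, which are images of vertices of $Z$.

A point $x$ of a linear image of a polyhedron is a vertex of this image if and only if $x'+x''=2x$, with $x',x''$ in the image, implies $x'=x$. This can be tested by linear programming. Hence the condition of Proposition 5.1 is a $\Pi_2^p$ statement.

Now let $i=1$ and $q=3$. If $\rho=3$, then $\delta_1=0$. Otherwise $\dim Q_1\le1$. By Proposition 3.2, a vertex $(u,w)$ of $Z$ then satisfies $u\in\operatorname{ext}T$ unless $w$ is a unit vector. So at most three vertices of $Y$, computable by linear programming, can fail to be covered. Covering vertices for these form an NP certificate.

b) *An affine function.* Let $\Phi$ be a sentence $\forall\xi\in\{0,1\}^k\ \exists\eta:\ \phi(\xi,\eta)$, where $\phi$ is a conjunction of $\nu$ clauses with three literals each. Deciding $\Phi$ is $\Pi^p_2$-complete [18, 19], and NP-complete for $k=0$ [11]. Let $\ell_j(\xi,\eta)$ be the affine function that counts the true literals in clause $j$. With new binary variables $\zeta'_j,\zeta''_j,\zeta_+,\zeta_-$ we put
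$$f_0:=\sum_{j=1}^k2^{j-1}\xi_j+2^k\sum_{j=1}^\nu4^{j-1}(\ell_j+\zeta'_j+\zeta''_j-3),\qquad f:=f_0+N(\zeta_+-\zeta_-).$$
We collect all variables in $\zeta\in[0,1]^l$. Here $N$ is an integer of polynomial length with $N>2^k+\max|f_0|$ on this cube. The minimum $f_-$ and the maximum $f_+$ of $f$ on the cube satisfy $f_-<0$ and $f_+>2^k$.

Let $\mathcal R:=\{0,\dots,2^k-1\}$, $r_0\in\mathcal R$ and $\zeta\in\{0,1\}^l$. The brackets in $f_0$ are integers of modulus at most $3$. Hence $f(\zeta)=r_0$ holds if and only if $\zeta_+=\zeta_-$, $\xi$ is the binary expansion of $r_0$, and all brackets vanish. Therefore
$$\Phi\text{ is true}\iff\mathcal R\subseteq f[\{0,1\}^l].\tag{8}$$

c) *A polytope.* Let $\Gamma$ be the set of all $g=(g_0,\dots,g_k)$ with
$$0\le g_0\le2^k-1,\qquad0\le g_j\le\min\{g_{j-1},\,2^{k-j+1}-g_{j-1}\}\quad(j=1,\dots,k),$$
and put $\beta(g):=\sum_{j=1}^k2^{k-j}g_j-2^kg_0$. Let $\psi$ be the function on $[0,2^k-1]$ that interpolates $-r^2$ linearly between consecutive integers. We show that
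$$\max\{\beta(g)\mid g\in\Gamma,\ g_0=r\}=\psi(r).\tag{9}$$

Let $\psi_j$ interpolate $r(2^{k-j}-r)$ on $[0,2^{k-j}]$ in the same way, so that $\psi_k=0$. The function $\psi_{j-1}$ is symmetric about $2^{k-j}$. On $[0,2^{k-j}]$ it is nondecreasing and equals $2^{k-j}r+\psi_j(r)$. Thus
$$\psi_{j-1}(g_{j-1})\ge2^{k-j}g_j+\psi_j(g_j),$$
with equality if $g_j$ takes its upper bound. Summation gives (9), since $\psi(r)=\psi_0(r)-2^kr$.

On $\Pi:=\Gamma\times[0,1]^l$ we consider the affine functions $r:=g_0$, $t:=f(\zeta)-g_0$ and $\beta$. We fix an integer $R$ of polynomial length with $2(r+|t|)<R$ on $\Pi$. For $r_0\in\mathcal R$, the point $(r_0,\psi(r_0))$ is a vertex of the image of $\Gamma$ under $(g_0,\beta)$. It is therefore the image of a vertex of $\Gamma$. Consequently, for $r_0\in\mathcal R$ and $\gamma\in\mathbb R$,
$$\Pi\text{ has a vertex with }(r,\beta,f)=(r_0,\psi(r_0),\gamma)\iff\gamma\in f[\{0,1\}^l].\tag{10}$$

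In the programs below we have $T=\Pi$ and $\langle b,u\rangle=\beta$. Since $T$ is nonempty and bounded, scalar duality gives $S\neq\emptyset$.

d) *Hardness in (iii).* Let $q=2$ and $u=(g,\zeta)$. Consider the system
$$u\in\Pi,\qquad R(w_1-\tfrac12)\le r+t,\qquad R(w_1-\tfrac12)\le r-t.$$
After multiplying all constant terms by $w_1+w_2=1$, it takes the form $A^Tu\le M^Tw$. It contains the inequalities $u\ge0$. So $\operatorname{rank}A=m$, and the system describes $Z$ for both $i=2$ and $i=3$. The choice $w_1=0$ shows that $T=\Pi$.

The value $t=0$ is possible for every $g\in\Gamma$, and $\psi$ is strictly decreasing with $\psi(0)=0$. By (9), $Y$ is thus the hypograph of the function that equals $0$ for $0\le w_1\le\frac12$ and $\psi(R(w_1-\frac12))$ for $\frac12\le w_1\le\frac12+(2^k-1)/R$.

The vertex with $w_1=0$ is covered by (10). The other vertices are given by $w_1=\frac12+r_0/R$ and $\beta=\psi(r_0)$, where $r_0\in\mathcal R$. A point $u$ belonging to such a vertex must satisfy $r-|t|\ge r_0$ and $\psi(r)\ge\psi(r_0)$, that is, $r=r_0$ and $t=0$. By (10), the vertex is covered if and only if $r_0\in f[\{0,1\}^l]$. Now apply (8) and Proposition 5.1. For $q>2$, append the inequalities $0\le-w_j$ for $j>2$.

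e) *Hardness in (ii).* Using slack variables, we write $\Pi=\{u\ge0\mid Hu=h\}$ with $h\ne0$. Since each $\zeta_j$ and its slack add up to $1$, we may take $r$, $t$ and $\beta$ to be linear in $u$. For $q=4$ let $A^Tu=M^Tw$ be the system
$$Hu=(w_1+w_2+w_3+w_4)\,h,\qquad r=Rw_4,\qquad t=R(w_1-w_2).$$
Then $\operatorname{rank}M=3$, and $r+|t|<R$ implies $T=\Pi$. By (9), $Y$ consists of all $(w,\beta)$ with $w\in B$ and
$$r:=Rw_4\in[0,2^k-1],\qquad\gamma:=R(w_1-w_2+w_4)\in[f_-,f_+],\qquad\beta\le\psi(r).$$

On the face $w_1=w_2=0$ we have $\gamma=r$, and this face is a copy of the hypograph of $\psi$. Its vertices correspond to the points $r_0\in\mathcal R$. By (10) and (8), they are all covered if and only if $\Phi$ is true.

We show that every other vertex $(w,\beta)$ of $Y$ is covered. Clearly $\beta=\psi(r)$. At least two of $w_1,w_2,w_3$ are positive, since otherwise $r+|\gamma-r|=R$. Shifting weight between these two coordinates changes $\gamma$ and preserves $r$. Hence $\gamma\in\{f_-,f_+\}\subseteq f[\{0,1\}^l]$.

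Suppose that $r$ is not an integer. Then $w_4>0$, and we can vary $r$ in both directions while keeping $\gamma$ fixed by such a shift. As $\psi$ is affine near $r$, this is impossible at a vertex. Thus $r\in\mathcal R$, and the vertex is covered by (10).

For $q>4$, append the equations $0=w_j$ for $j>4$. Each of them raises the rank of $M$ by one.

f) *Hardness in (i).* For $k=0$ we have $r=0$ on $\Pi$. So we may delete $w_4$ and the equation $r=Rw_4$ in e), which gives $q=3$ and $\operatorname{rank}M=2$. □

## 6 Comparison with duality based on weight variables

For $i=1$ and polyhedral $C$, the set $Z$ is the dual feasible set used in [6, 7], see also [9, 12]. That its vertices always suffice is known and corresponds to Proposition 2.1 (i). For a fixed constraint matrix, the two attainment properties are related as follows.

**Proposition 6.1** *Let $C$ be polyhedral. Let $M$ and $A$ be such that $T\ne\emptyset$, and let $\operatorname{rank}A=m$ if $i=3$. The vertices of $T$ generate the supremum for all $b$ with $S\ne\emptyset$ if and only if $u$ is a vertex of $T$ for every vertex $(u,w)$ of $Z$.*

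**Proof.** Sufficiency follows from Proposition 2.1. Conversely, let $(u,w)$ be a vertex of $Z$ with $u\notin\operatorname{ext}T$. This vertex is exposed, and $\operatorname{ext}T$ is finite. Part c) of the proof of Theorem 3.3 therefore applies with $\mathcal N=\mathbb R^m\setminus\operatorname{ext}T$. It yields some $b$ with $S\neq\emptyset$ for which the vertices of $T$ do not generate the supremum. □

**Remark 6.2** By Theorem 3.3, $\delta_i$ is the exact worst-case dimension of the faces that have to be searched when the weights are eliminated from the dual program. Theorems 4.2 and 4.4 describe all objectives for which this elimination preserves attainment in extreme points for every admissible choice of constraints.
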